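\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Deterministic Influence Maximization via Kernel Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that influence maximization in the linear threshold model needs no randomness. On every network, the expected spread of a seed set, which is \#P-hard to compute, has a deterministic fully polynomial-time approximation scheme. A seed set within $1-1/e$ of the optimum can be found in deterministic polynomial time under any matroid constraint. The same holds for subcritical independent cascades. These results follow from a general estimator: the probability that a Markov process on a tree satisfies an arbitrary collection of pairwise constraints can be computed deterministically, to additive error $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.
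\end{abstract}

\section{Introduction.}\label{sec:intro}
Influence maximization asks for a set of seeds in a network that triggers the largest expected cascade. Kempe, Kleinberg, and Tardos \cite{kkt} proved that the expected cascade size, or \emph{spread}, is monotone and submodular in the two standard diffusion models, \emph{linear threshold} (LT) and \emph{independent cascade} (IC). This yields a ratio arbitrarily close to $1-1/e$, through the greedy algorithm for cardinality constraints and through continuous greedy \cite{ccpv} for general matroids. The spread is \#P-hard to compute in both models \cite{cyz,cww}, so these algorithms estimate it by simulation.

\"Ozcan, Moharrer, and Ioannidis \cite{omi} point out that continuous greedy then has two sources of randomness. It samples cascades, to evaluate the objective, and it samples seed sets, to evaluate the multilinear relaxation. Their Taylor series estimator removes the second source. The first remains, since their objective is an average over simulated cascades. Deterministic algorithms for general submodular functions \cite{bf1,bf2} do not remove it either, because they assume an oracle for the objective. To our knowledge, no deterministic polynomial-time algorithm with any constant ratio was known for the LT model on general networks.

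The obstacle is self-avoidance. In the LT model, a node becomes active when a certain random walk started from it reaches a seed \emph{before revisiting a node}. On acyclic networks no revisit can occur, and the spread is computable exactly \cite{cyz}. On general networks one must keep track of the visited set, which has exponentially many possible values.

We show that polynomially many visited sets suffice, and that they can be chosen deterministically. Two visited sets are compared through the probability that an \emph{unconstrained} walk avoids both. This quantity is a positive semidefinite kernel, it is computable exactly, and it controls the error for the self-avoiding walk as well. Our contributions are the following:
\begin{itemize}
\item We give a deterministic, fully polynomial, additive estimator for Markov processes on trees with arbitrary bounded pairwise interactions (Thm.~\ref{thm:bias}).
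\item We obtain a deterministic fully polynomial-time approximation scheme (FPTAS) for the LT spread, with no restriction on the network or its weights.
\item We obtain a deterministic polynomial-time $(1-1/e)$-approximation for LT influence maximization over any matroid (Thm.~\ref{thm:main}).
\item We prove the same results for subcritical IC networks. We also treat the logarithmic objective of \cite{omi}, with the true expectation over cascades in place of a sample average.
\end{itemize}
Sections~\ref{sec:related} and~\ref{sec:tech} cover earlier work and background. Sec.~\ref{sec:tree} defines tree models, and Sec.~\ref{sec:main} states the estimator and the main theorems. Sec.~\ref{sec:examples} expresses the two diffusion models through tree models, and Sec.~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

\section{Related Work.}\label{sec:related}
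\noindent\textbf{Sampling Cascades.} The reverse sampling method of Borgs et al.~\cite{bbcl} and its successors \cite{tsx,seddighin,zhang} attain the ratio $1-1/e-\varepsilon$ much faster than direct simulation. Feng, Fu, and Guo \cite{ffg} approximate a single IC activation probability to relative error. All of these algorithms are randomized. We use the reverse exploration of \cite{bbcl}, but do not sample it.

\smallskip\noindent\textbf{Influence Without Sampling.} Exact algorithms are known for LT on acyclic networks \cite{cyz}, and for IC on networks of bounded pathwidth or treewidth \cite{nn,pozar}. On general networks, local acyclic subgraphs \cite{cyz}, pruned enumeration of simple paths \cite{simpath}, and message passing \cite{ls} are used in practice, but do not give approximation schemes.

\smallskip\noindent\textbf{Deterministic Submodular Maximization.} Buchbinder and Feldman \cite{bf1,bf2} attain $1-1/e-\varepsilon$ over matroids deterministically, given a value oracle. Adamczyk, Ueltzen, and Vondr\'ak \cite{auv} construct a small sample space that approximately preserves the uniform expectation of every nonnegative submodular function. These results concern randomness in the seed set. They do not apply to randomness in the cascade, as reachability is not submodular in the edges.

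\smallskip\noindent\textbf{Deterministic Counting.} Simple paths of length $k$ can be approximately counted in time exponential in $k$ \cite{ag}, which is polynomial only for logarithmic lengths. In subcritical IC networks, paths of logarithmic length suffice, and DNF counting \cite{lv} then gives quasi-polynomial time. Feng, Liu, and Liu \cite{fll} approximate the total variation distance between Markov chains by repeatedly sparsifying a one-dimensional statistic of the history.

\smallskip\noindent\textbf{Connection to Other Works.} Our starting point is \cite{omi}, from which we take the logarithmic objective and its treatment by a Taylor series. Our selection rule is a form of \emph{kernel herding} \cite{cws}. The closest technique is the sequential kernel herding of Lacoste-Julien, Lindsten, and Bach \cite{llb}, which replaces the sampling step of a particle filter by herding. Their kernel depends only on the current state, their error bound can grow exponentially with the horizon, and they leave kernels on histories to future work. We supply a kernel on histories that is exactly computable and under which errors only add up. Keeping a few partial paths that stand in for all others against every disjoint continuation is the idea behind representative families \cite{flps}. Removing a bounded factor by the Cauchy--Schwarz inequality is a standard step in discrepancy bounds, e.g., \cite{bns}.

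\section{Technical Preliminaries.}\label{sec:tech}
All input numbers are rationals written in binary, and running times count bit operations. Throughout, $V=\{1,\ldots,N\}$ with $N\ge2$, and $0<\varepsilon\le1/2$.

\subsection{Submodularity and Matroids.}
We identify a set $S\subseteq V$ with its indicator vector $\ind_S$, and write $S+i$ and $S-i$ for adding and removing an element. A function $f$ is \emph{monotone submodular} if, for $i\notin S$, the increment $f(S+i)-f(S)$ is nonnegative and does not increase as $S$ grows.

A matroid $\mathcal M$ on $V$ is given by an independence oracle, and $\OPT$ is the largest value of $f$ on an independent set. A maximum-weight base can be found greedily. We also use \emph{symmetric exchange} \cite{brualdi}: for bases $B,C$ and $i\in C\setminus B$, there is a $j\in B\setminus C$ such that $C-i+j$ and $B-j+i$ are both bases.

\subsection{Influence Maximization.}
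A network assigns a weight $p_{vu}\in[0,1]$ to the influence of node $u$ on node $v$, with $p_{vv}=0$. By \cite{kkt}, both diffusion models can be described by independent random \emph{triggering sets} $T_v\subseteq V$, one for each $v\in V$:
\begin{enumerate}
\item \textbf{Linear Threshold.} Here $\sum_u p_{vu}\le1$. The set $T_v$ equals $\{u\}$ with probability $p_{vu}$, and is empty with the remaining probability.
\item \textbf{Independent Cascade.} The set $T_v$ contains each $u$ independently with probability $p_{vu}$.
\end{enumerate}
Let $R(v)$ be the smallest set that contains $v$ and includes $T_u$ whenever it contains $u$. Node $v$ becomes active exactly when $R(v)$ contains a seed. For a seed vector $\vc x\in\{0,1\}^N$, the fraction of active nodes and the objective are
\begin{equation}\label{eq:objective}
g(\vc x)=\frac1N\sum_{v\in V}\Big(1-\prod_{u\in R(v)}(1-x_u)\Big),
\qquad f(\vc x)=\E_T\big[h(g(\vc x))\big].
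\end{equation}
The utility $h:[0,1]\to[0,1]$ is concave and nondecreasing, with $h(0)=0$. Each realization of $g$ is a coverage function, so $f$ is monotone submodular. For $h(s)=s$, the spread is $Nf$. The utility used in \cite{omi} is $h(s)=\ln(1+s)$.

\subsection{Continuous Greedy Algorithm.}
The \emph{multilinear relaxation} of $f$ is $G(\vc y)=\E_{\vc x\sim\vc y}[f(\vc x)]$, where the $x_i$ are independent Bernoulli variables with means $y_i$. Write $[\vc y]_{+i}$ and $[\vc y]_{-i}$ for $\vc y$ with its $i$-th coordinate set to $1$ and to $0$. Then $\partial_iG(\vc y)=G([\vc y]_{+i})-G([\vc y]_{-i})$.

Continuous greedy \cite{ccpv} and swap rounding \cite{cvz} become deterministic once $G$ can be estimated deterministically. We prove the following standard statement in App.~\ref{app:rounding}.

\begin{lemma}\label{lem:cg}
Let $f:\{0,1\}^N\to[0,1]$ be monotone submodular, $K=\lceil N^2/\varepsilon\rceil$, and $\eta=\varepsilon/(12NK)$. Suppose a deterministic procedure returns $G(\vc y)$ within $\pm\eta$ for every $\vc y\in\{0,1/K,\ldots,1\}^N$. Then an independent set $S$ with $f(S)\ge(1-1/e)\OPT-\varepsilon$ can be found deterministically, with $O(NK)$ calls to the procedure and polynomial additional time.
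\end{lemma}

\section{Tree Models.}\label{sec:tree}
The probability that a Markov chain $X_1,\ldots,X_k$ never repeats a state is $\E\prod_{i<j}\ind[X_i\ne X_j]$. The underlying process is simple, but every pair of its variables interacts. We study all expectations of this kind.

Formally, a \emph{tree model} consists of:
\begin{enumerate}
\item a tree on \emph{sites} $0,1,\ldots,k$, with $k\ge1$, rooted at $0$, in which $\rho(j)$ is the parent of $j$;
\item a finite alphabet $\Omega_j$ for each site, with $|\Omega_0|=1$;
\item for each $j\ge1$ and $u\in\Omega_{\rho(j)}$, a probability distribution $P_j(u,\cdot)$ on $\Omega_j$, called a \emph{row};
\item for each unordered pair of distinct sites, a \emph{factor} $\phi_{ij}:\Omega_i\times\Omega_j\to[-1,1]$.
\end{enumerate}
Rows and factors are given as tables, and $\phi_{ji}(b,a)$ means $\phi_{ij}(a,b)$. The process $X=(X_0,\ldots,X_k)$ has law $\prod_{j\ge1}P_j(X_{\rho(j)},X_j)$. The \emph{value} of the model is
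\begin{equation}\label{eq:value}
Z=\E\prod_{i<j}\phi_{ij}(X_i,X_j).
\end{equation}
Since $X_0$ is constant, a factor that depends only on $X_j$ can be placed in $\phi_{0j}$.

Deciding whether $Z\ne0$ is NP-hard, as independent uniform variables with inequality factors express graph coloring. We therefore aim for additive error. When each factor involves a single variable, the classical sum-product recursion is exact.

\begin{lemma}\label{lem:sumproduct}
For any functions $\chi_j:\Omega_j\to\mathbb Q$, the expectation $\E\prod_j\chi_j(X_j)$ can be computed exactly. The number of arithmetic operations is linear in the total number of symbols and nonzero row entries.
\end{lemma}

Tree models are also closed under merging sites, at the price of a larger alphabet.

\begin{lemma}\label{lem:merge}
If $k\ge2$, there are two non-root sites $i,j$ that can be replaced by a single leaf, with variable $(X_i,X_j)$ and parent $\rho(i)$, so that the result is a tree model with the same value.
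\end{lemma}

Both lemmas are proved in App.~\ref{app:tree}. Merging alone evaluates $Z$ in exponential time. In the next section we shrink the alphabet after each merge.

\section{Main Results.}\label{sec:main}
\subsection{Motivation and Intuition.}
Consider again the probability that a walk avoids itself. Cut the walk at some time, condition on its position there, and call the two parts $a$ and $\omega$. They are conditionally independent. The indicator of self-avoidance is a product $\psi_a(\omega)W(\omega)$. Here $\psi_a(\omega)$ says that $a$ avoids itself and $\omega$ avoids $a$, while $W(\omega)$ says that $\omega$ avoids itself.

We wish to replace the distribution of $a$ by a short list, without changing $\E[\psi_a(\omega)W(\omega)]$ by much. We cannot test a candidate list directly, because averaging over $\omega$ with $W$ present is the problem we started from. However, $|W|\le1$. By the Cauchy--Schwarz inequality, it is enough that the list preserve the function $\omega\mapsto\E_a\psi_a(\omega)$ in mean square. This condition involves only the numbers $\E_\omega[\psi_a(\omega)\psi_b(\omega)]$. For self-avoiding $a$ and $b$, such a number is the probability that an ordinary Markov chain stays outside the fixed set $a\cup b$, which Lem.~\ref{lem:sumproduct} computes exactly.

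\subsection{Assumptions.}
Our estimator applies to every tree model. For influence maximization, we consider networks that satisfy either of the following.

\begin{assumption}\label{asm:lt}
Diffusion follows the LT model.
\end{assumption}

\begin{assumption}\label{asm:ic}
Diffusion follows the IC model, and $\sum_up_{vu}\le1-\delta$ for all $v\in V$, where $\delta\in(0,1/2]$ is a fixed rational.
\end{assumption}

Asm.~\ref{asm:lt} allows the incoming weights of every node to sum to exactly one. Asm.~\ref{asm:ic} makes the reverse exploration subcritical. It restricts neither degrees nor outgoing weights, so one seed may still activate a constant fraction of the network.

\subsection{A Kernel Estimator.}
Let $i$ be a leaf of a tree model, and let $X_{-i}$ denote all variables other than $X_i$. To each symbol $a\in\Omega_i$ we attach the function
\begin{equation}\label{eq:feature}
\psi_a(X_{-i})=\prod_{j\ne i}\phi_{ij}(a,X_j).
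\end{equation}
For each symbol $u\in\Omega_{\rho(i)}$ and functions $A,B$ of $X_{-i}$, let
\[
\langle A,B\rangle_u=\E\big[\ind[X_{\rho(i)}=u]\,A(X_{-i})\,B(X_{-i})\big],
\qquad \|A\|_u^2=\langle A,A\rangle_u.
\]
This bilinear form is positive semidefinite. The \emph{kernel} and the \emph{mean} of row $u$ are
\begin{equation}\label{eq:kernel}
\kappa_u(a,b)=\langle\psi_a,\psi_b\rangle_u,
\qquad \bar\psi_u=\sum_{a}P_i(u,a)\,\psi_a.
\end{equation}
For fixed $a$ and $b$, the quantity averaged in $\kappa_u(a,b)$ is a product of single-variable functions, so Lem.~\ref{lem:sumproduct} applies. We can therefore compute the norm of any linear combination exactly:
\begin{equation}\label{eq:norm}
\Big\|\sum_a\lambda_a\psi_a\Big\|_u^2=\sum_{a,b}\lambda_a\lambda_b\,\kappa_u(a,b).
\end{equation}
Alg.~\ref{alg:kernel} alternates between merging two sites and compressing the rows of the new leaf. It stores each residual $\Delta_t$ through its coefficients $\lambda_a$.

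\begin{algorithm}[t]
\caption{The kernel estimator}\label{alg:kernel}
\begin{algorithmic}[1]
\State Input: a tree model and an integer $m\ge1$
\While{the model has at least two non-root sites}
  \State Merge two sites by Lem.~\ref{lem:merge}, and call the new leaf $i$
  \For{$u\in\Omega_{\rho(i)}$}
    \State Compute $\kappa_u$ on the support of $P_i(u,\cdot)$, and set $\Delta_0\gets0$
    \For{$t=1,\ldots,m$}
      \State Choose $a_t$ in this support to minimize $\|\Delta_{t-1}+\psi_{a_t}-\bar\psi_u\|_u^2$
      \State $\Delta_t\gets\Delta_{t-1}+\psi_{a_t}-\bar\psi_u$
    \EndFor
    \State Replace $P_i(u,\cdot)$ by the empirical distribution of $a_1,\ldots,a_m$
  \EndFor
  \State Delete the symbols of $\Omega_i$ that have probability zero in every row
\EndWhile
\State \Return the exact value $\widehat Z_m$ of the remaining model
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bias}
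For every tree model with $k$ non-root sites, Alg.~\ref{alg:kernel} runs in time polynomial in the input size and $m$, and
\[
|Z-\widehat Z_m|\le\frac{k}{\sqrt m}.
\]
In particular, $Z$ can be computed deterministically within $\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

The proof is in App.~\ref{app:bias}. The error bound does not depend on the alphabet sizes, the mixing of the process, or the strength of the interactions. Combined with the representations of Sec.~\ref{sec:examples}, it gives our main theorem, proved in App.~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Asm.~\ref{asm:lt} holds and $h(s)=s$, or that Asm.~\ref{asm:ic} holds and $h(s)$ is $s$ or $\ln(1+s)$. Then deterministic algorithms can:
\begin{enumerate}
\item compute $G(\vc y)$ within $\pm\varepsilon$, for any rational $\vc y\in[0,1]^N$, in time polynomial in the input size and $1/\varepsilon$;
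\item compute $f(S)$ within a factor $1\pm\varepsilon$, for any $S\subseteq V$, in time polynomial in the input size and $1/\varepsilon$;
\item find, for any matroid, an independent set $S$ with $f(S)\ge(1-1/e)\OPT$, in time polynomial in the input size.
\end{enumerate}
If Asm.~\ref{asm:lt} holds and $h(s)=\ln(1+s)$, then a deterministic algorithm attains the ratio $1-1/e-\varepsilon$ over any matroid, in time $N^{O(\log(1/\varepsilon))}$ times a polynomial in the input size.
\end{theorem}

\subsection{Time Complexity.}
If every input alphabet has at most $n$ symbols, Alg.~\ref{alg:kernel} performs $O(k^2n^2(n+m)^5)$ arithmetic operations on rationals of polynomial length (see App.~\ref{app:bias}). One evaluation of the LT spread uses $O(N)$ tree models, each with $k,n\le N+1$. These polynomials have high degree. We have not tried to optimize them, and we do not claim a practical speedup over sampling.

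\section{Examples.}\label{sec:examples}
We now express both diffusion models through tree models. Proofs for this section are in App.~\ref{app:examples}. Let $v_1,\ldots,v_L$ be independent uniform nodes, independent of the triggering sets, and let $R=R(v_1)\cup\cdots\cup R(v_L)$. Given $\vc x$ and the triggering sets, $(1-g(\vc x))^L$ is the probability that $v_1,\ldots,v_L$ are all inactive, that is, that $R$ contains no seed. Hence
\begin{equation}\label{eq:moments}
q_L(\vc y)\triangleq\E_{\vc x\sim\vc y}\,\E_T\big[(1-g(\vc x))^L\big]=\E\prod_{u\in R}(1-y_u).
\end{equation}
For $h(s)=s$ we have $G=1-q_1$. Higher moments are needed only for the logarithmic utility.

\subsection{Reverse Exploration.}
We generate $R$ as a list $z_1,z_2,\ldots$, which initially consists of $v_1,\ldots,v_L$. Positions $i=1,2,\ldots$ are processed in order until none is left:
\begin{itemize}
\item If $z_i\in\{z_1,\ldots,z_{i-1}\}$, position $i$ is a \emph{repeat}, and we record $d_i=\ast$.
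\item Otherwise we reveal $T_{z_i}$, append all its elements to the list in increasing order, and record $d_i=|T_{z_i}|$. The appended positions are the \emph{children} of $i$.
\end{itemize}
The set of nodes in the final list is $R$. We call $\vc d=(d_1,\ldots,d_k)$ the \emph{shape} of the exploration. Counting $\ast$ as $0$, it satisfies
\begin{equation}\label{eq:shape}
L+\sum_{j\le i}d_j>i\quad\text{for }i<k,\qquad L+\sum_{j\le k}d_j=k.
\end{equation}
We use the word shape for any sequence satisfying \eqref{eq:shape}. A shape determines the children of $i$, namely the $d_i$ positions that follow position $L+\sum_{j<i}d_j$. Define
\[
q_{\vc d}(\vc y)=\E\Big[\ind[\text{the exploration has shape }\vc d]\prod_{u\in R}(1-y_u)\Big],
\]
so that $q_L=\sum_{\vc d}q_{\vc d}$. Let $\beta=1$ under Asm.~\ref{asm:lt}, and $\beta=1/\delta$ under Asm.~\ref{asm:ic}.

\begin{lemma}\label{lem:shape}
Let $\vc d$ be a shape of length $k$ with $r$ repeats. Then $q_{\vc d}(\vc y)$ equals $\beta^{k-L}$ times a sum, with signs $\pm1$, of the values of $2^r$ tree models. Each model has $k$ non-root sites and alphabets of size at most $N+1$, and can be constructed in time polynomial in $k$ and the input size.
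\end{lemma}

\subsection{Linear Threshold (LT).}
In the LT model, the exploration consists of $L$ paths. The paths can be long, but they have few shapes, and each has at most one repeat.

\begin{theorem}\label{thm:lt}
Under Asm.~\ref{asm:lt}, $q_L(\vc y)$ can be computed deterministically within $\pm\varepsilon$, in time $N^{O(L)}$ times a polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\subsection{Independent Cascade (IC).}
In the IC model the exploration branches, and the number of shapes is exponential in their length. Under Asm.~\ref{asm:ic}, only short shapes matter.

\begin{theorem}\label{thm:ic}
Under Asm.~\ref{asm:ic}, $q_L(\vc y)$ can be computed deterministically within $\pm\varepsilon$, in time $(2^L/\varepsilon)^{O(\delta^{-2}\log(1/\delta))}$ times a polynomial in the input size.
\end{theorem}

\subsection{Logarithmic Utility.}
The Taylor series of $h(s)=\ln(1+s)$ around $s=1$ leads to the polynomials
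\begin{equation}\label{eq:taylor}
h_L(s)=\sum_{\ell=1}^{L}\frac{1-(1-s)^\ell}{\ell\,2^\ell}.
\end{equation}
Let $f_L$ be the objective \eqref{eq:objective} with utility $h_L$. By \eqref{eq:moments}, its multilinear relaxation is
\begin{equation}\label{eq:GL}
G_L(\vc y)=\sum_{\ell=1}^L\frac{1-q_\ell(\vc y)}{\ell\,2^\ell}.
\end{equation}

\begin{lemma}\label{lem:log}
For $L\ge1$, the function $h_L$ is concave and nondecreasing on $[0,1]$, and $h_L(0)=0$. On this interval, $h_L(s)\ge s/2$ and $0\le h(s)-h_L(s)\le2^{-L}s\le2^{1-L}h(s)$.
\end{lemma}

\section{Conclusion.}\label{sec:conclusion}
Both sources of randomness can be removed from influence maximization, in polynomial time and with ratio $1-1/e$, on all linear threshold networks and on subcritical independent cascade networks. Our argument does not cover general independent cascades, nor the weighted cascade model, where $\sum_up_{vu}=1$. There the exploration can have polynomially many repeats, and each repeat doubles the cost in Lem.~\ref{lem:shape}. A deterministic FPTAS for these cases remains open.

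\begin{thebibliography}{99}\small
\bibitem{kkt} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{KDD}, 2003.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{cyz} W.~Chen, Y.~Yuan, and L.~Zhang, ``Scalable influence maximization in social networks under the linear threshold model,'' in \emph{ICDM}, 2010.
\bibitem{cww} W.~Chen, C.~Wang, and Y.~Wang, ``Scalable influence maximization for prevalent viral marketing in large-scale social networks,'' in \emph{KDD}, 2010.
\bibitem{omi} G.~\"Ozcan, A.~Moharrer, and S.~Ioannidis, ``Submodular maximization via Taylor series approximation,'' arXiv:2101.07423, 2021.
\bibitem{bf1} N.~Buchbinder and M.~Feldman, ``Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint,'' in \emph{FOCS}, 2024.
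\bibitem{bf2} N.~Buchbinder and M.~Feldman, ``Extending the extension: Deterministic algorithm for non-monotone submodular maximization,'' arXiv:2409.14325, 2024.
\bibitem{bbcl} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier, ``Maximizing social influence in nearly optimal time,'' in \emph{SODA}, 2014.
\bibitem{tsx} Y.~Tang, Y.~Shi, and X.~Xiao, ``Influence maximization in near-linear time: A martingale approach,'' in \emph{SIGMOD}, 2015.
\bibitem{seddighin} S.~Seddighin, ``Maximizing social influence in almost linear time,'' arXiv:2609.36236, 2026.
\bibitem{zhang} Z.~Zhang, ``Budget-independent influence maximization in nearly linear time,'' arXiv:2609.23604, 2026.
\bibitem{ffg} W.~Feng, Y.~Fu, and H.~Guo, ``Approximating two-terminal network reliability,'' arXiv:2608.02523, 2026.
\bibitem{nn} K.~Nakamura and M.~Nishino, ``Linear-time exact computation of influence spread on bounded-pathwidth graphs,'' arXiv:2604.13526, 2026.
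\bibitem{pozar} M.~Po\v{z}ar, ``Exact greedy influence maximization in linear time on bounded-treewidth graphs,'' arXiv:2609.19960, 2026.
\bibitem{simpath} A.~Goyal, W.~Lu, and L.~V.~S. Lakshmanan, ``SIMPATH: An efficient algorithm for influence maximization under the linear threshold model,'' in \emph{ICDM}, 2011.
\bibitem{ls} A.~Y. Lokhov and D.~Saad, ``Scalable influence estimation without sampling,'' arXiv:1912.12749, 2019.
\bibitem{auv} M.~Adamczyk, R.~Ueltzen, and J.~Vondr\'ak, ``Optimal universal sets for submodular functions,'' arXiv:2611.23637, 2026.
\bibitem{ag} N.~Alon and S.~Gutner, ``Balanced hashing, color coding and approximate counting,'' in \emph{IWPEC}, 2009.
\bibitem{lv} M.~Luby and B.~Veli\v{c}kovi\'c, ``On deterministic approximation of DNF,'' \emph{Algorithmica}, vol.~16, 1996.
\bibitem{fll} W.~Feng, L.~Liu, and T.~Liu, ``On deterministically approximating total variation distance,'' arXiv:2309.14696, 2023.
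\bibitem{cws} Y.~Chen, M.~Welling, and A.~Smola, ``Super-samples from kernel herding,'' in \emph{UAI}, 2010.
\bibitem{llb} S.~Lacoste-Julien, F.~Lindsten, and F.~Bach, ``Sequential kernel herding: Frank-Wolfe optimization for particle filtering,'' in \emph{AISTATS}, 2015.
\bibitem{flps} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh, ``Efficient computation of representative families with applications in parameterized and exact algorithms,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{bns} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, 1992.
\bibitem{brualdi} R.~A. Brualdi, ``Comments on bases in dependence structures,'' \emph{Bull. Austral. Math. Soc.}, vol.~1, 1969.
\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Dependent randomized rounding via exchange properties of combinatorial structures,'' in \emph{FOCS}, 2010.
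\end{thebibliography}

\appendix

\section{Continuous Greedy and Rounding}\label{app:rounding}
We prove Lem.~\ref{lem:cg}. Since $f$ is monotone submodular with values in $[0,1]$, we have $\partial_i^2G=0$ and $-1\le\partial_i\partial_jG\le0$.

\smallskip\noindent\textbf{Continuous Greedy.} Start from $\vc y_0=\vc 0$. At step $t=0,\ldots,K-1$, estimate every $\partial_iG(\vc y_t)$ within $\pm2\eta$, using two calls. Let $B_t$ be a base of maximum estimated weight, and set $\vc y_{t+1}=\vc y_t+\ind_{B_t}/K$.

Let $O$ be an optimal base, and let $S\sim\vc y_t$. Monotonicity and submodularity give
\[
\sum_{i\in O}\partial_iG(\vc y_t)\ge\E\sum_{i\in O}\big(f(S+i)-f(S)\big)\ge\E\big[f(S\cup O)-f(S)\big]\ge\OPT-G(\vc y_t).
\]
The corresponding sum over $B_t$ is smaller by at most $4N\eta$. By Taylor's theorem,
\[
\OPT-G(\vc y_{t+1})\le\Big(1-\frac1K\Big)\big(\OPT-G(\vc y_t)\big)+\frac{4N\eta}{K}+\frac{N^2}{2K^2}.
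\]
Iterating yields $G(\vc y_K)\ge(1-1/e)\OPT-4N\eta-\varepsilon/2$.

\smallskip\noindent\textbf{Swap Rounding.} The point $\vc y_K$ is a combination of $K$ bases, each of weight $1/K$. We merge them one at a time. Suppose the current point $\vc y$ involves a merged base $C$ of weight $t/K$ and a further base $B$ of weight $1/K$. While $B\ne C$, find $i\in C\setminus B$ and $j\in B\setminus C$ by symmetric exchange. Replacing $C$ by $C-i+j$, or $B$ by $B-j+i$, moves $\vc y$ to
\[
\vc y+\frac tK(\ind_{\{j\}}-\ind_{\{i\}})\qquad\text{or}\qquad\vc y-\frac1K(\ind_{\{j\}}-\ind_{\{i\}}),
\]
respectively. Along this direction, the second derivative of $G$ is $-2\partial_i\partial_jG\ge0$. So one of the two points has value at least $G(\vc y)$. We move to the point with the larger estimate, losing at most $2\eta$.

Each swap decreases $|C\setminus B|$ by one, and when $B=C$ we add their weights. After at most $NK$ swaps a single base $S$ remains. It satisfies
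\[
f(S)\ge(1-1/e)\OPT-\varepsilon/2-6NK\eta=(1-1/e)\OPT-\varepsilon.\tag*{\qedsymbol}
\]

\section{Proofs of Tree Model Properties}\label{app:tree}
\subsection{Proof of Lemma~\ref{lem:sumproduct}.}
Working from the leaves upward, compute
\[
\mu_j(a)=\chi_j(a)\prod_{l:\,\rho(l)=j}\ \sum_bP_l(a,b)\,\mu_l(b).
\]
Given $X_j$, the subtrees of its children are independent. By induction, $\mu_j(a)$ is the expected product of the functions $\chi$ over the subtree of $j$, when the process starts from $X_j=a$. The answer is $\mu_0$ at the only symbol of $\Omega_0$.\qed

\subsection{Proof of Lemma~\ref{lem:merge}.}
Let $j$ be a deepest leaf. If it has a sibling $i$, then $i$ is also a leaf, and we give the merged site the rows
\[
P(u,(a,b))=P_i(u,a)\,P_j(u,b).
\]
Otherwise $j$ is the only child of its parent $i$, and $i\ne0$ because $k\ge2$. We then use
\[
P(u,(a,b))=P_i(u,a)\,P_j(a,b).
\]
In both cases the merged site is a leaf with parent $\rho(i)$, and the joint law of all variables is unchanged.

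The factor between the merged site and any other site $l$ is $\phi_{il}(a,X_l)\,\phi_{jl}(b,X_l)$. For $l=0$ we multiply it also by $\phi_{ij}(a,b)$. The new factors lie in $[-1,1]$, and the product of all factors is unchanged.\qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
We first bound the effect of one compression. In the next lemma, all notation refers to the current model, just after a merge has created the leaf $i$.

\begin{lemma}\label{lem:compress}
Replacing the rows of $i$ as in Alg.~\ref{alg:kernel} yields a tree model whose value differs from the current value by at most $1/\sqrt m$.
\end{lemma}
\begin{proof}
Since $i$ is a leaf, the law of $X_{-i}$ does not depend on the rows of $i$. The forms $\langle\cdot,\cdot\rangle_u$ are therefore unaffected by the replacement. Let $\pi_u=\Prob[X_{\rho(i)}=u]$. Any function $A$ of $X_{-i}$ with $|A|\le1$ has $\|A\|_u^2\le\pi_u$. This applies to every $\psi_a$.

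Fix $u$ and $t$, and average over $a\sim P_i(u,\cdot)$. As $\psi_a-\bar\psi_u$ has mean zero, the cross term vanishes:
\begin{align*}
\E_a\|\Delta_{t-1}+\psi_a-\bar\psi_u\|_u^2
&=\|\Delta_{t-1}\|_u^2+\E_a\|\psi_a\|_u^2-\|\bar\psi_u\|_u^2\\
&\le\|\Delta_{t-1}\|_u^2+\pi_u.
\end{align*}
The minimizer $a_t$ does at least as well as this average, so $\|\Delta_m\|_u^2\le m\pi_u$. The mean of the new row is $\bar\psi_u'=\frac1m\sum_t\psi_{a_t}=\bar\psi_u+\Delta_m/m$. Hence
\begin{equation}\label{eq:rowerror}
\|\bar\psi_u'-\bar\psi_u\|_u\le\sqrt{\pi_u/m}.
\end{equation}

Let $W(X_{-i})$ be the product of all factors that do not involve $i$, so that $|W|\le1$. The product of all factors is $W\psi_{X_i}$. Given $X_{-i}$, the leaf variable $X_i$ has law $P_i(X_{\rho(i)},\cdot)$. The values before and after the replacement are thus
\[
Z=\sum_u\langle W,\bar\psi_u\rangle_u,\qquad Z'=\sum_u\langle W,\bar\psi_u'\rangle_u.
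\]
By the Cauchy--Schwarz inequality and \eqref{eq:rowerror},
\[
|Z'-Z|\le\sum_u\|W\|_u\,\|\bar\psi_u'-\bar\psi_u\|_u\le\sum_u\sqrt{\pi_u}\,\sqrt{\pi_u/m}=\frac1{\sqrt m}.\qedhere
\]
\end{proof}

\noindent\textbf{Accuracy.} The algorithm performs $k-1$ rounds. Merging sites and deleting unused symbols preserve the value. By Lem.~\ref{lem:compress} and the triangle inequality, the total error is at most $(k-1)/\sqrt m$.

\smallskip\noindent\textbf{Number of Operations.} Let $n$ bound the input alphabet sizes, and put $w=n+m$. A merged site is a leaf, and a leaf never acquires children. So every parent is an original site, with at most $n$ symbols, and every site has at most $n$ rows.

At the start of a round, every row is either original or compressed, so its support has size at most $w$. Every alphabet then has at most $nw$ symbols. The rows of the newly merged leaf have support at most $w^2$, and we store only the at most $nw^2$ symbols in these supports. Its factor tables take $O(kn^2w^3)$ operations to build.

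For each of at most $n$ symbols $u$, we compute at most $w^4$ kernel entries. Each takes $O(knw)$ operations, by Lem.~\ref{lem:sumproduct} applied to the tree without $i$. By \eqref{eq:norm}, each of the $m$ greedy steps needs one matrix--vector product with $\kappa_u$ and a scan of the candidates, hence $O(w^4)$ operations. A round thus takes $O(kn^2w^5)$ operations, and the algorithm takes $O(k^2n^2w^5)$.

\smallskip\noindent\textbf{Size of the Numbers.} Let $D$ be the product of all input denominators. At the start of every round, each row entry is an input number or a multiple of $1/m$. Each factor entry is a product of at most $(k+1)^2$ input numbers. All of them lie in $[-1,1]$ and are integer multiples of $1/Q$, where $Q=mD^{(k+1)^2}$. The numbers formed within a round have polynomially bounded magnitude, and their denominators divide $Q^{O(k)}$. They therefore have polynomial length.

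Taking $m=\lceil k^2/\varepsilon^2\rceil$ gives the last claim of the theorem.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent\textbf{Part 1.} For $h(s)=s$ we have $G=1-q_1$, so Thm.~\ref{thm:lt} or Thm.~\ref{thm:ic} applies with $L=1$.

For $h(s)=\ln(1+s)$ under Asm.~\ref{asm:ic}, take $L=\lceil\log_2(2/\varepsilon)\rceil$. By Lem.~\ref{lem:log}, $|G-G_L|\le\varepsilon/2$. The coefficients in \eqref{eq:GL} sum to less than one, so it suffices to compute $q_1,\ldots,q_L$ within $\pm\varepsilon/2$. Since $2^L\le4/\varepsilon$ and $\delta$ is fixed, Thm.~\ref{thm:ic} does so in polynomial time.

\smallskip\noindent\textbf{Part 2.} We have $f(\emptyset)=0$. Seeds are active, and both utilities satisfy $h(s)\ge s/2$. Hence
\begin{equation}\label{eq:lower}
f(S)\ge\frac1{2N}\qquad\text{for all }S\ne\emptyset.
\end{equation}
It suffices to apply Part 1 at $\vc y=\ind_S$, with error $\varepsilon/(2N)$.

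\smallskip\noindent\textbf{Part 3.} If the matroid has rank zero, return $\emptyset$. Otherwise put $\varepsilon_0=1/(18N)$. For each $v$ such that $\{v\}$ is independent, consider the function
\[
f_v(S)=f(S+v)-f(\{v\})
\]
on the contraction $\mathcal M/v$, whose independent sets are the $S\subseteq V-v$ with $S+v$ independent in $\mathcal M$. This function is monotone submodular, with values in $[0,1]$. Its multilinear relaxation is $G([\vc y]_{+v})-G(\ind_{\{v\}})$, which Part 1 estimates. Lem.~\ref{lem:cg}, with error $\varepsilon_0$, produces a set $S_v$ in polynomial time.

If $v$ belongs to an optimal base, the optimum of $f_v$ is $\OPT-f(\{v\})$. By \eqref{eq:lower},
\begin{align*}
f(S_v+v)&\ge f(\{v\})+\Big(1-\frac1e\Big)\big(\OPT-f(\{v\})\big)-\varepsilon_0\\
&\ge\Big(1-\frac1e\Big)\OPT+\frac1{2eN}-\varepsilon_0.
\end{align*}
We estimate every $f(S_v+v)$ within $\pm\varepsilon_0$ and return the set with the largest estimate. This loses at most a further $2\varepsilon_0$. As $3\varepsilon_0=1/(6N)<1/(2eN)$, the output has value at least $(1-1/e)\OPT$.

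\smallskip\noindent\textbf{Logarithmic Utility in the LT Model.} Take $L=\lceil\log_2(2/\varepsilon)\rceil$. By Lem.~\ref{lem:log}, $f_L$ is monotone submodular, has values in $[0,1]$, and satisfies \eqref{eq:lower}. By \eqref{eq:GL} and Thm.~\ref{thm:lt}, $G_L$ can be estimated to any inverse polynomial error in time $N^{O(L)}$ times a polynomial. The argument of Part 3 therefore gives a $(1-1/e)$-approximation for $f_L$ within the stated time. Finally, Lem.~\ref{lem:log} gives $(1-\varepsilon)f\le f_L\le f$, so the same set attains the ratio $1-1/e-\varepsilon$ for $f$.\qed

\section{Proofs of Example Properties}\label{app:examples}
\subsection{Proof of Lemma~\ref{lem:shape}.}
In both models, the law of a triggering set has the form
\begin{equation}\label{eq:trigger}
\Prob[T_v=U]=c_{|U|}(v)\prod_{u\in U}\big(\beta\,p_{vu}\,\gamma(v,u)\big),
\end{equation}
with all $c_d(v)$ and $\gamma(v,u)$ in $[0,1]$. For LT, take $\gamma=1$, $c_0(v)=1-\sum_up_{vu}$, $c_1(v)=1$, and $c_d(v)=0$ for $d\ge2$. For IC, take $c_d(v)=\prod_u(1-p_{vu})$ for every $d$, and $\gamma(v,u)=\delta/(1-p_{vu})$. The latter is at most one because $p_{vu}\le1-\delta$.

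Build a tree on sites $0,\ldots,k$. Sites $1,\ldots,L$ are children of the root, and each site $j>L$ has the parent $\rho(j)$ prescribed by $\vc d$. By \eqref{eq:shape}, $\rho(j)<j$. For $\vc z\in V^k$ define
\[
\nu_i(\vc z)=\prod_{j=1}^{i-1}\ind[z_j\ne z_i]
\]
and
\[
\Pi(\vc z)=\prod_{j>L}\gamma(z_{\rho(j)},z_j)
\prod_{\substack{L<i<j\\ \rho(i)=\rho(j)}}\ind[z_i<z_j]
\prod_{i:\,d_i\ne\ast}c_{d_i}(z_i)\,(1-y_{z_i})\,\nu_i(\vc z).
\]
By induction on the positions processed, the exploration produces the list $\vc z$ and the shape $\vc d$ if and only if:
\begin{enumerate}
\item[(a)] $\nu_i(\vc z)=0$ exactly when $d_i=\ast$;
\item[(b)] for each position, the entries of $\vc z$ at its children are increasing;
\item[(c)] $(v_1,\ldots,v_L)=(z_1,\ldots,z_L)$, and $T_{z_i}=\{z_j:\rho(j)=i\}$ whenever $d_i\ne\ast$.
\end{enumerate}
Conditions (a) and (b) concern only $\vc z$ and $\vc d$. Under (a), the nodes $z_i$ with $d_i\ne\ast$ are distinct, so the events in (c) are independent. When all three conditions hold, these nodes list $R$ without repetition. By \eqref{eq:trigger},
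\begin{equation}\label{eq:qd}
q_{\vc d}(\vc y)=\beta^{k-L}\sum_{\vc z\in V^k}\Big(N^{-L}\prod_{j>L}p_{z_{\rho(j)}z_j}\Big)\,\Pi(\vc z)\prod_{i:\,d_i=\ast}\big(1-\nu_i(\vc z)\big).
\end{equation}

Now give each non-root site the alphabet $V\cup\{\perp\}$. Let $X_1,\ldots,X_L$ be uniform on $V$. For $j>L$ use the rows
\[
P_j(v,u)=p_{vu},\qquad P_j(v,\perp)=1-\sum_up_{vu},\qquad P_j(\perp,\perp)=1.
\]
These are probability distributions under either assumption. The expression in large parentheses in \eqref{eq:qd} is $\Prob[(X_1,\ldots,X_k)=\vc z]$. Include the single-site factors $\ind[X_j\ne\perp]$ in $\Pi$, and let every other factor vanish when one of its arguments is $\perp$. Expanding the last product in \eqref{eq:qd} gives
\[
q_{\vc d}(\vc y)=\beta^{k-L}\sum_{I\subseteq\{i:\,d_i=\ast\}}(-1)^{|I|}\ \E\Big[\Pi(X)\prod_{i\in I}\nu_i(X)\Big].
\]
Each expectation is that of a product of $[0,1]$-valued functions of one or two sites. After multiplying together the functions attached to the same pair of sites, it is the value of a tree model.\qed

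\subsection{Proof of Theorem~\ref{thm:lt}.}
Here $|T_v|\le1$, so each of the positions $1,\ldots,L$ and its descendants form a path. Every position on a path except the last has $d_i=1$, and these positions hold distinct nodes. The last has $d_i\in\{0,\ast\}$. Each path therefore has at most $N+1$ positions.

The shape is determined by the lengths and the final symbols of the $L$ paths. We enumerate these $(2N+2)^L$ possibilities. Each has $k\le L(N+1)$ and $r\le L$. As $\beta=1$, Lem.~\ref{lem:shape} writes $q_L(\vc y)$ as a signed sum of the values of at most $(4N+4)^L$ tree models. We estimate each within $\pm\varepsilon(4N+4)^{-L}$ by Thm.~\ref{thm:bias}.\qed

\subsection{Proof of Theorem~\ref{thm:ic}.}
Let $\Lambda$ be the final length of the list. Let $\xi_i$ be the number of children of position $i$, with $\xi_i=0$ for $i>\Lambda$. Condition on $v_1,\ldots,v_L$ and the first $i-1$ steps of the exploration. Then $\xi_i$ is either zero or the size of a triggering set not yet revealed. The latter is a sum of independent Bernoulli variables with total mean at most $1-\delta$. For $\theta=-\ln(1-\delta)$, the conditional expectation of $e^{\theta\xi_i}$ is thus at most
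\[
\exp\big((1-\delta)(e^\theta-1)\big)=e^\delta.
\]
If $\Lambda>k$, then $\xi_1+\cdots+\xi_k>k-L$ by \eqref{eq:shape}. Since $e^\theta\le2$ and $\theta-\delta\ge\delta^2/2$, Markov's inequality gives
\[
\Prob[\Lambda>k]\le e^{\delta k-\theta(k-L)}\le2^Le^{-\delta^2k/2}.
\]
Put $k_0=\big\lceil2\delta^{-2}\big(L+\lceil\log_2(2/\varepsilon)\rceil\big)\big\rceil$. Shapes longer than $k_0$ then contribute at most $\varepsilon/2$ to $q_L(\vc y)$, and we discard them.

A shape of length $k$ is specified by $k$ nonnegative integers with sum $k-L$, together with its set of repeats. So there are at most $4^k\cdot2^k$ such shapes, and each yields at most $2^k$ tree models in Lem.~\ref{lem:shape}. The shapes of length at most $k_0$ yield at most $2\cdot16^{k_0}$ tree models in total, with coefficients of magnitude at most $\delta^{-k_0}$. We estimate each value within $\pm\frac\varepsilon4(\delta/16)^{k_0}$ by Thm.~\ref{thm:bias}, which adds an error of at most $\varepsilon/2$.

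Since $1/\varepsilon\le2^{k_0}$, the running time is $(16/\delta)^{O(k_0)}$ times a polynomial in the input size. This is the claimed bound.\qed

\subsection{Proof of Lemma~\ref{lem:log}.}
Each function $1-(1-s)^\ell$ is concave and nondecreasing on $[0,1]$, vanishes at zero, and is at most $\ell s$. The term $\ell=1$ of \eqref{eq:taylor} is $s/2$. This proves the claims about $h_L$ alone. Using $\sum_{\ell\ge1}t^\ell/\ell=-\ln(1-t)$, we get
\[
\sum_{\ell\ge1}\frac{1-(1-s)^\ell}{\ell\,2^\ell}=\ln2+\ln\frac{1+s}{2}=h(s).
\]
Hence $0\le h(s)-h_L(s)\le\sum_{\ell>L}2^{-\ell}s=2^{-L}s$. Finally, $s\le2h_L(s)\le2h(s)$.\qed

\end{document}
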